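\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Prob}{\mathbb{P}}

\title{Optimal Safety Margins for Reinforcement Learning via Entry Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A standard way to keep a Markov Decision Process (MDP) in a safe set until time $T$ with probability $1-\delta$ is to bound the time that it spends outside the set. This ergodic relaxation is tractable, but it is only guaranteed to compete with policies that fail with probability at most $\delta/\kappa$. In the analysis of Paternain, Calvo-Fullana, Chamon and Ribeiro, the margin $\kappa$ is $T+1$ for episodic tasks and $\gamma^{-T}/(1-\gamma)$ for continuing tasks with discount $\gamma$. We determine how much of this margin every efficient algorithm must pay. (i)~For memoryless policies in episodic tasks, the smallest margin attainable in polynomial time is exactly $\lceil T/2\rceil$, unless P${}={}$NP. (ii)~In continuing tasks it is exactly $\gamma^{1-T}/(1-\gamma^2)$, so the exponential growth cannot be avoided. Both margins are attained by counting entries into the unsafe set. (iii)~For episodic tasks of size $n$ with many disjoint obstacles and unlimited memory, the margin $T/(4k)$ is attainable in time $n^{k+O(1)}$ when $T$ is large. Under the Strong Exponential Time Hypothesis it requires time $n^{k-o(1)}$, for every $k\geq4$.
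\end{abstract}

\section{Introduction}\label{sec_intro}

A robot that collides once has failed, however well it behaves during the rest of its mission. Safety specifications are therefore often written as bounds on the probability that a trajectory ever meets an obstacle. Most planning and learning algorithms work with expected sums of costs instead, and translating the first kind of requirement into the second makes the resulting controller conservative.

\subsection{The margin of the ergodic relaxation}

Paternain, Calvo-Fullana, Chamon and Ribeiro~\cite{source} quantify this translation for Reinforcement Learning (RL). They replace the chance constraint by a bound on the discounted time spent outside the safe set, and they solve the relaxed problem in the dual domain. Their Theorems~1 and~2 show that the solution fails by time $T$ with probability at most $\delta$. They also show that the relaxed problem admits every policy that fails with probability at most $\delta/\kappa$, where
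\begin{equation}\label{eqn_old}
\kappa=T+1\qquad\text{or}\qquad\kappa=\frac{\gamma^{-T}}{1-\gamma}
\end{equation}
for episodic and continuing tasks, respectively. We call $\kappa$ the \emph{margin}. It can be large. With the discount $\gamma=0.95$ used in the experiments of~\cite{source} and $T=100$, it is about $3{,}380$.

The margins in~\eqref{eqn_old} come from two crude estimates. The policy that we compute is treated as if each violation occurred on a different trajectory and at the last possible moment. The policy that we compete with is treated as if it failed at once and never stopped failing. One would expect a more careful method to do much better, which leads to the question of this paper: \emph{what is the smallest margin that an efficient algorithm can guarantee?}

It turns out that the crude estimates are nearly optimal. Counting entries into the obstacle, rather than the time spent in it, saves a factor of about two (Section~\ref{sec_entries}). For memoryless policies, the class used in~\cite{source}, any further improvement is NP-hard. This holds for each discount factor and each horizon $T\geq2$, with a single obstacle (Section~\ref{sec_memoryless}). The same proof gives the exact trade-off between the margin and the fraction of the optimal value that can be secured.

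We then allow arbitrary memory, with one constraint for each of many disjoint obstacles (Section~\ref{sec_memory}). Here the margin can be reduced by spending more time. A dual algorithm that remembers $k$ obstacles attains the margin $(1+o(1))T/(4k)$ in time $n^{k+O(1)}$. A reduction from satisfiability shows that this trade-off, including the constant $4$, is asymptotically optimal under the Strong Exponential Time Hypothesis.

\subsection{Other approaches to chance constraints}

Boole's inequality was used for chance-constrained dynamic programming in~\cite{ono}. The closest analysis of its cost is~\cite{chen}, which bounds the value lost by the episodic relaxation of~\cite{source} by $\hat\lambda^\star\delta T/(T+1)$, where $\hat\lambda^\star$ is an optimal multiplier. That bound concerns one relaxation and does not limit other methods. Exact solutions are obtained by adding one bit of memory per obstacle~\cite{etessami,schmid}. This leaves the class of memoryless policies and takes time exponential in the number of obstacles. The related exact problem with many reachability constraints is PSPACE-hard~\cite{randour}. For a fixed number of constraints, \cite{mcmahan} gives additive bicriteria approximations, again using memory.

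Restricting memory is known to cause hardness in other settings. Examples are constraints with several discount factors~\cite{feinberg}, deterministic policies under reachability constraints~\cite{savas}, constraints imposed after every history~\cite{gan}, and partial observation~\cite{lusena}. The last two works also prove hardness of approximation. Stationary policies can moreover be far from optimal in reach-avoid problems~\cite{omidi}. Like these works, we exploit the fact that a memoryless policy treats alike all trajectories that reach the same state. We are not aware of an earlier computational lower bound on the margin that grows with the horizon.

Several of our tools are borrowed. Counting entries is the Hunter--Worsley refinement of Boole's inequality along a path~\cite{hunter,worsley}; our contribution is its optimality. The graph in Lemma~\ref{lemma_graph} is the consistency graph of~\cite{fglss}. Lemma~\ref{lemma_cache} concerns the objective of min-max paging, whose competitive ratio is studied in~\cite{paging}, whereas we need an absolute bound. Lemma~\ref{lemma_test} is a variant of the protocol of Aaronson and Wigderson~\cite{aw}, and the use of such protocols for fine-grained hardness of approximation comes from~\cite{arw,klm}. We combine it with Shamir's secret sharing~\cite{shamir}.

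\section{Problem Formulation}\label{sec_formulation}

Consider an MDP with finitely many states and actions. Its initial distribution, transition probabilities and rewards are rational and given explicitly. A safety specification consists of sets of states $\B_1,\ldots,\B_m$, called \emph{obstacles}, rational tolerances $\delta_1,\ldots,\delta_m$ and a horizon $T\geq2$. The obstacles are the complements of the safe sets of~\cite{source}. We assume that the initial state lies in none of them.

The value of a policy $\pi$ is
\begin{equation}
V(\pi)=\mathbb{E}\Big[\sum_{t\geq0}\gamma^t r(s_t,a_t)\,\Big|\,\pi\Big].
\end{equation}
In a \emph{continuing} task, $\gamma\in(0,1)$ is rational and the process runs forever. In an \emph{episodic} task, $\gamma=1$, the state includes the time, and the process ends at time $T$. A general policy may use the whole history and private randomness. A \emph{memoryless} policy draws $a_t$ from a distribution $\pi(\cdot|s_t)$. It is thus stationary in continuing tasks and may depend on time in episodic ones. The risks of a policy are
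\begin{align}
R_i^T(\pi)&=\Prob(s_t\in\B_i\text{ for some }t\leq T\mid\pi),\\
R_i(\pi)&=\Prob(s_t\in\B_i\text{ for some }t\mid\pi).
\end{align}
They coincide in episodic tasks. We drop the index when $m=1$, and we call $\pi$ \emph{risk-free} if $R_i(\pi)=0$ for all $i$.

\begin{definition}\label{def_margin}
Let $\Pi$ be a class of policies and $\kappa\geq1$. A \emph{competitor} is a policy $\tilde\pi\in\Pi$ with $R_i(\tilde\pi)\leq\delta_i/\kappa$ for all $i$. An algorithm has \emph{margin} $\kappa$ over $\Pi$ if, whenever a competitor exists, it returns a policy $\pi\in\Pi$ and its value, such that $R_i^T(\pi)\leq\delta_i$ for all $i$ and $V(\pi)\geq V(\tilde\pi)$ for every competitor $\tilde\pi$.
\end{definition}

In this language, solving the ergodic relaxation gives the margins~\eqref{eqn_old}. When the initial state is safe, the proofs in~\cite{source} give the slightly better values $T$ and $\gamma^{1-T}/(1-\gamma)$.

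We say that an instance has \emph{size} $n$ if it has at most $n$ states, actions and obstacles, and each of its numbers has at most $n$ bits.

\begin{remark}
In RL the model is unknown. Giving it to the algorithm only strengthens a lower bound, since a learner can be run on a simulator built from the model. We state the results for deterministic algorithms. The same reductions apply to randomized algorithms under the randomized versions of the complexity assumptions.
\end{remark}

\section{Safety Guarantees from Counting Entries}\label{sec_entries}

A trajectory that stays in an obstacle for several consecutive steps needs to be charged only once. Accordingly, define
\begin{equation}
C_i(\pi)=\sum_{t\geq0}\gamma^t\,\Prob(s_t\notin\B_i,\ s_{t+1}\in\B_i\mid\pi),
\end{equation}
where $t<T$ in episodic tasks, and consider the problem
\begin{equation}\label{P_entries}
\max_\pi\ V(\pi)\quad\text{s.t.}\quad C_i(\pi)\leq\gamma^{T-1}\delta_i,\quad i=1,\ldots,m.
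\end{equation}
Each $C_i$ is an expected cumulative cost. Hence, if~\eqref{P_entries} is feasible, the linear program over occupation measures yields a memoryless policy that is optimal among all policies~\cite{altman}. This takes time polynomial in $n$ and $T$. The costs can also be read off sampled transitions, so the primal-dual updates of~\cite{source} can be used when the model is unknown.

To state the guarantee, let $\tau=\lceil T/2\rceil$ in episodic tasks and $\tau=1/(1-\gamma^2)$ in continuing tasks, and set
\begin{equation}\label{eqn_kappa}
\kappa^\star=\gamma^{1-T}\tau=
\begin{cases}
\lceil T/2\rceil&\text{(episodic)},\\[1mm]
\dfrac{\gamma^{1-T}}{1-\gamma^2}&\text{(continuing)}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm_entries}
For both kinds of task the following hold.
\begin{enumerate}[(i)]
\item Solving~\eqref{P_entries} gives margin $\kappa^\star$, both over memoryless policies and over all policies.
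\item Suppose that the rewards are nonnegative and a risk-free policy exists. If $1\leq\kappa\leq\kappa^\star$ and $R_i(\tilde\pi)\leq\delta_i/\kappa$ for all $i$, then the solution of~\eqref{P_entries} has value at least $(\kappa/\kappa^\star)V(\tilde\pi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A trajectory that meets $\B_i$ by time $T$ has an entry with index $t\leq T-1$. On the other hand, the indices of two entries differ by at least two. So the discounted number of entries is at most $\tau$, and it is zero if the trajectory avoids $\B_i$. Taking expectations,
\begin{equation}\label{eqn_sandwich}
\gamma^{T-1}R_i^T(\pi)\leq C_i(\pi)\leq\tau R_i(\pi).
\end{equation}
By the first inequality, every feasible policy meets the tolerances. By the second, every policy with risks at most $\delta_i/\kappa^\star$ is feasible. This proves (i).

For (ii), follow $\tilde\pi$ with probability $\kappa/\kappa^\star$ and a risk-free policy otherwise. This mixture has risks at most $\delta_i/\kappa^\star$, so it is feasible. Its value is at least $(\kappa/\kappa^\star)V(\tilde\pi)$.
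\end{proof}

Problem~\eqref{P_entries} uses only the correlation between consecutive states. The next section shows that, in the worst case, no efficient method for memoryless policies gains anything by looking further.

\section{Counting Entries Is Optimal for Memoryless Policies}\label{sec_memoryless}

We need two lemmas about graphs. The first is a standard consequence of the hardness of Label Cover.

\begin{lemma}\label{lemma_graph}
For every $\sigma>0$ there are positive integers $q$ and $D$ such that the following problem is NP-hard. The input is a graph $(\Y,\Ed)$ whose vertices are partitioned into groups $\Y_1,\ldots,\Y_p$ of size $q$, with $1\leq|\Ed|\leq Dp$. The task is to distinguish two cases.
\begin{itemize}
\item \emph{Yes:} some independent set contains exactly one vertex of each group.
\item \emph{No:} every independent set has at most $\sigma p$ vertices.
\end{itemize}
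\end{lemma}
\begin{proof}
See Appendix~\ref{app_graph}.
\end{proof}

The second lemma lets us handle randomized policies. For $x\in[0,1]^{\Y}$ write
\begin{equation}
\bar x=\frac1p\sum_{y\in\Y}x_y,\qquad
M(x)=\frac1{|\Ed|}\sum_{\{y,y'\}\in\Ed}\min\{x_y,x_{y'}\}.
\end{equation}

\begin{lemma}\label{lemma_fractional}
In the No case, $\bar x\leq\sigma+D\,M(x)$ for every $x\in[0,1]^{\Y}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app_fractional}.
\end{proof}

We can now state the converse of Theorem~\ref{thm_entries}.

\begin{theorem}\label{thm_hard}
For every $\eta\in(0,1)$ there is $\delta_0>0$ with the following property. Fix either kind of task, its discount $\gamma$, a horizon $T\geq2$, and rationals $\delta\in(0,\delta_0]$ and $\kappa\in[1,\kappa^\star]$. Let $v=\tau\delta/\kappa$. For MDPs with one obstacle, rewards in $\{0,1\}$ and a risk-free memoryless policy, it is NP-hard to distinguish the following cases.
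\begin{enumerate}[(i)]
\item Some deterministic memoryless policy has $R\leq\delta/\kappa$ and $V=v$.
\item Every memoryless policy with $R^T\leq\delta$ has $V\leq(\kappa/\kappa^\star+\eta)v$.
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. Reward is earned by entering the obstacle, so a good policy sends the same few trajectories into it again and again. These trajectories share the state space with a much larger crowd, from which a memoryless policy cannot tell them apart. The two populations must therefore be routed through different states, which amounts to finding a large independent set. In continuing tasks the crowd arrives at time $T-1$, when its rewards are heavily discounted but its failures still count in full.

\begin{proof}
Apply Lemma~\ref{lemma_graph} with $\sigma=\eta/12$, and set
\[
\delta_0=\frac{\eta}{24\max\{q,D\}},\qquad
\theta=\sigma+2D\delta,\qquad
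\epsilon=\frac\delta\kappa.
\]
Then $\delta\leq\theta\leq\eta/6$ and $q\epsilon\leq1/2$. By~\eqref{eqn_kappa} we also have
\begin{equation}\label{eqn_v}
v=\tau\epsilon\geq\epsilon,\qquad\gamma^{T-1}\delta=(\kappa/\kappa^\star)v.
\end{equation}

Given a graph as in Lemma~\ref{lemma_graph}, build an MDP with a state for each vertex, a state for each edge, and an obstacle $\B=\{b_1,\ldots,b_p\}$. The actions are as follows.
\begin{itemize}
\item At a vertex, the agent may \emph{enter} or \emph{pass}. Entering earns reward $1$ and leads to a uniformly random state of $\B$.
\item At $b_j$, the agent moves to a vertex of its choice in $\Y_j$.
\item At an edge, the agent moves to an endpoint of its choice.
\end{itemize}
All other rewards are zero. Each vertex has initial probability $\epsilon/p$, for a total of $q\epsilon$. The remaining initial probability and the effect of passing depend on the kind of task. In both constructions a policy that always passes is risk-free.

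Suppose that the agent enters at time $t-2$, and that at time $t$ the policy enters from vertex $y$ with probability $x_y$. Then the conditional probability of entering again at time $t$ is at most
\begin{equation}\label{eqn_repeat}
\frac1p\sum_{j=1}^p\max_{y\in\Y_j}x_y\leq\bar x.
\end{equation}

\emph{Episodic tasks.} Take one copy of the states for each time, with no reward at time $T$. Passing leads to a uniformly random edge. The remaining initial probability is placed on an extra state at which the agent can only pass. The agent thus enters or passes at each of the $\tau$ even times $t<T$.

In the Yes case, let $I$ be the independent set. Consider the policy that enters exactly at the vertices of $I$, moves from $b_j$ to the vertex of $I\cap\Y_j$, and moves from each edge to an endpoint outside $I$. A trajectory that starts in $I$ enters at every even time $t<T$, and no other trajectory ever enters. Hence $R=\epsilon$ and $V=\tau\epsilon=v$.

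In the No case, take a memoryless policy with $R\leq\delta$. For even $t<T$, let $x^t$ be its vector of entering probabilities, and let $g_t$ be the probability that the agent enters at time $t$. Put $f_0=g_0$. For $t\geq2$, let $f_t$ be the probability of entering at time $t$ when the state at time $t-1$ is a uniformly random edge. Since the policy is memoryless, $f_t$ is the conditional probability of entering at time $t$ given any history that ends with a pass at time $t-2$. Therefore
\[
\prod_t(1-f_t)=1-R\geq1-\delta.
\]
It follows that $f_t\leq\delta$ for all $t$ and $\sum_tf_t\leq-\ln(1-\delta)\leq\delta/(1-\delta)$.

Whichever endpoints the policy chooses, $f_t\geq M(x^t)$ for $t\geq2$. Lemma~\ref{lemma_fractional} then gives $\bar x^t\leq\theta$, and~\eqref{eqn_repeat} gives $g_t\leq\theta g_{t-2}+f_t$. Summing over $t$,
\[
V=\sum_tg_t\leq\frac{\delta}{(1-\delta)(1-\theta)}\leq(1+\eta)\delta.
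\]
By~\eqref{eqn_v} with $\gamma=1$, this is at most $(\kappa/\kappa^\star+\eta)v$.

\emph{Continuing tasks.} Passing now leads to a safe absorbing sink. With probability $1/2$ the process starts on a chain of safe states that brings it to a uniformly random edge at time $T-2$. If $T=2$, it starts at that edge. We call these trajectories \emph{late}. The remaining initial probability is placed on the sink.

In the Yes case, use the same policy as before. A trajectory that starts in $I$ enters at times $0,2,4,\ldots$, and all others reach the sink without entering. Hence $R=\epsilon$ and $V=\epsilon/(1-\gamma^2)=v$.

In the No case, take a memoryless policy with $R^T\leq\delta$. Its vector $x$ of entering probabilities does not depend on time. Let $f$ be the probability that the trajectory is late and the agent enters at time $T-1$. Such a trajectory is in $\B$ at time $T$, so
\[
M(x)/2\leq f\leq\delta.
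\]
Lemma~\ref{lemma_fractional} gives $\bar x\leq\theta$. The first entry occurs at time $0$ with probability $\epsilon\bar x$, at time $T-1$ with probability $f$, and at no other time. By~\eqref{eqn_repeat}, each entry is followed by another with conditional probability at most $\theta$, and otherwise the process reaches the sink. Using~\eqref{eqn_v},
\[
V\leq\frac{\epsilon\theta+\gamma^{T-1}\delta}{1-\theta}
\leq\frac{\theta+\kappa/\kappa^\star}{1-\theta}\,v
\leq\Big(\frac{\kappa}{\kappa^\star}+\frac{2\theta}{1-\theta}\Big)v.
\]
Since $2\theta/(1-\theta)\leq\eta$, we are in case (ii). Both MDPs are built in polynomial time, which completes the reduction.
\end{proof}

\begin{corollary}\label{cor_exact}
Assume $\mathrm{P}\neq\mathrm{NP}$. For both kinds of task, every discount and every $T\geq2$, the smallest margin of a polynomial-time algorithm over memoryless policies is $\kappa^\star$.
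\end{corollary}
\begin{proof}
Theorem~\ref{thm_entries} attains $\kappa^\star$. An algorithm with a smaller margin also has some rational margin $\kappa<\kappa^\star$. Choose $\eta<1-\kappa/\kappa^\star$ in Theorem~\ref{thm_hard}. The algorithm then returns a value of at least $v$ in case (i) and a value below $v$ in case (ii).
\end{proof}

For $\gamma=0.95$ and $T=100$, the margin of about $3{,}380$ can thus be lowered to about $1{,}646$ and no further. The tolerance $\delta_0$ in Theorem~\ref{thm_hard} does not depend on $T$ or $\gamma$, so the hardness does not require a specification that becomes stricter with the horizon.

Theorem~\ref{thm_hard} also matches part (ii) of Theorem~\ref{thm_entries} for every $\kappa$. In particular, take $\kappa=1$, nonnegative rewards and an MDP with a risk-free policy. Then $1/\kappa^\star$ is the largest fraction of the best safe value that an efficient algorithm over memoryless policies can guarantee.

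\begin{remark}
The exponential factor persists when failure is irreversible. If the obstacles are absorbing, each is entered at most once, so~\eqref{eqn_sandwich} holds with $\tau=1$. If the states $b_j$ are made absorbing, the proof of Theorem~\ref{thm_hard} for continuing tasks also holds with $\tau=1$. The optimal margin for this class is therefore exactly $\gamma^{1-T}$.
\end{remark}

\begin{remark}
The guarantee of~\cite{source} for continuing tasks holds only up to a horizon. Corollary~\ref{cor_exact} gives a computational reason for this. An algorithm that returned memoryless policies with $R_i\leq\delta_i$ at a constant margin would have that margin for every $T$, so it cannot run in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

In contrast, a clock removes the exponential factor. If the policy may depend on time, a continuing task reduces to an episodic one, with rewards $\gamma^tr$ for $t<T$ and the discounted unconstrained optimal value as terminal reward. Theorem~\ref{thm_entries} then gives margin $\lceil T/2\rceil$.
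\end{remark}

\section{With Many Obstacles, Memory Saves Only a Constant Factor}\label{sec_memory}

We now allow all policies and consider episodic tasks. Recording which obstacles have been visited gives margin one, but multiplies the number of states by $2^m$~\cite{etessami}. We ask what can be done in polynomial time when $m$ is large. The obstacles are assumed pairwise disjoint until Remark~\ref{remark_overlap}.

\subsection{A dual algorithm with a cache}

Give the agent a \emph{cache} $K_t$ holding at most $k$ indices of obstacles, with $K_0=\emptyset$. Together with $a_t$, the agent chooses
\[
K_{t+1}\subseteq K_t\cup\{i:s_t\in\B_i\},\qquad|K_{t+1}|\leq k.
\]
A \emph{miss} of obstacle $i$ is a time $t$ at which $s_t\in\B_i$ and $i\notin K_t$. Let $C_i^k(\pi)$ be the expected number of such misses, and consider
\begin{equation}\label{P_cache}
\max_\pi\ V(\pi)\quad\text{s.t.}\quad C_i^k(\pi)\leq\delta_i,\quad i=1,\ldots,m,
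\end{equation}
over the policies of the augmented MDP. Counting entries corresponds to keeping only the obstacle of the previous step.

To anticipate the margin, consider a trajectory that cycles through $d\geq k$ obstacles. If each is cached for a fraction $k/d$ of the time, each is missed about $(T/d)(1-k/d)$ times. This is largest at $d=2k$, where it equals $T/(4k)$. The next lemma shows that no trajectory is substantially worse, even if it is revealed one step at a time.

\begin{lemma}\label{lemma_cache}
There is a randomized rule that chooses $K_{t+1}$ from $s_0,\ldots,s_t$ and its own coins such that, on every fixed trajectory, the expected number of misses of each obstacle is at most
\[
\kappa_k=\frac{T}{4k}+O\big(T^{2/3}\sqrt{\ln T}\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app_cache}.
\end{proof}

\begin{theorem}\label{thm_cache}
There is an absolute constant $c$ such that, for every fixed $k\geq1$, problem~\eqref{P_cache} can be solved in time $O(n^{k+c})$. Solving it gives margin $\kappa_k$ over all policies.
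\end{theorem}

\begin{proof}
The first visit to an obstacle is always a miss. Hence $R_i\leq C_i^k$, and feasible policies meet the tolerances. Conversely, run a competitor $\tilde\pi$ and manage the cache by the rule of Lemma~\ref{lemma_cache}, with independent coins. A trajectory that avoids $\B_i$ has no misses of $i$. Conditioning on the trajectory therefore gives $C_i^k\leq\kappa_kR_i(\tilde\pi)\leq\delta_i$. So~\eqref{P_cache} has a feasible policy of value $V(\tilde\pi)$.

It remains to solve~\eqref{P_cache}. Let $\mathcal D$ be the set of deterministic memoryless policies of the augmented MDP. The dual problem is the linear program
\begin{equation}\label{P_dual}
\begin{aligned}
\min_{\xi\in\mathbb{R},\,\lambda\geq0}\ &\xi+\sum_i\lambda_i\delta_i\\
\text{s.t.}\quad&\xi\geq V(\pi)-\sum_i\lambda_iC_i^k(\pi)\quad\text{for all }\pi\in\mathcal D.
\end{aligned}
\end{equation}
For a given $\lambda$, backward induction finds a policy in $\mathcal D$ that maximizes the right-hand side over all policies. Thus the optimum of~\eqref{P_dual} is at least the value of every feasible policy of~\eqref{P_cache}. The linear programming dual of~\eqref{P_dual} asks for the best feasible mixture of policies in $\mathcal D$. By strong duality, this mixture solves~\eqref{P_cache} whenever that problem is feasible.

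Backward induction also provides a separation oracle for~\eqref{P_dual}. The augmented MDP has at most $n(n+1)^k$ states, with at most $2^{k+1}n$ actions each and $n$ successors per action. Program~\eqref{P_dual} has $m+1$ variables. Its coefficients have bit length bounded by a polynomial in $n$ that does not depend on $k$, because $T<n$ and the cache updates of a policy in $\mathcal D$ are deterministic. For such a program, the ellipsoid method makes polynomially many oracle calls of polynomial bit length and returns an optimal dual solution supported on the inequalities found by the oracle~\cite[Lemma~6.5.15]{gls}. This is the required mixture, and the total time is $O(n^{k+c})$.
\end{proof}

\subsection{A matching lower bound}

We now build instances in which the cycle through $2k$ obstacles is the only way to earn reward, and finding the right obstacles requires solving a satisfiability problem. The MDP must check an assignment that is far too long to fit in its state. It does so with short linear fingerprints.

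Fix $k$, a clause width $w$, and a field $\F$ of characteristic two with $|\F|>2k$. Let $\varphi$ be a $w$-CNF formula with $\nu$ variables and $O(\nu)$ clauses. Put $\Sigma=\F^\ell$, where $\ell=\lceil\nu/(k\log_2|\F|)\rceil$, so that $|\Sigma|=\Theta(2^{\nu/k})$. After adding unused variables, identify the assignments $\F_2$-linearly with the vectors $u=(u_1,\ldots,u_k)\in\Sigma^k$.

\begin{lemma}\label{lemma_test}
There are sets $\K$ and $\mathcal Q$ of size $2^{o(\nu)}$, $\F$-linear maps $h_z:\Sigma\to\F^{o(\nu)}$ for $z\in\K$, and a test, all computable in time $2^{o(\nu)}$, with the following properties. The test reads only a triple $(\omega,Q,z)\in\K\times\mathcal Q\times\K$ and the fingerprints $h_z(u_1),\ldots,h_z(u_k)$.
\begin{enumerate}[(i)]
\item If $u$ satisfies $\varphi$, then for every $\omega$ there is $Q$ such that the test accepts for all $z$.
\item If $u$ does not satisfy $\varphi$, then for uniform $\omega$ and $z$,
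\[
\mathbb{E}_\omega\max_{Q}\Prob_z(\text{the test accepts})=O(\nu^{-1/2}),
\]
with a constant that does not depend on $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app_test}.
\end{proof}

\begin{theorem}\label{thm_seth}
Fix integers $k\geq1$ and $T\geq4k$, and a real $\beta\geq3$. Suppose that an algorithm with running time $O(n^\beta)$ has margin $T/(4k)$ over all policies, on episodic tasks with horizon $T$ and disjoint obstacles. Then, for every $w$ and $\varepsilon>0$, satisfiability of $w$-CNF formulas with $\nu$ variables can be decided in time $O(2^{(\beta/k+\varepsilon)\nu})$.
\end{theorem}

\begin{proof}
The sparsification lemma~\cite{ipz} writes a $w$-CNF formula as a disjunction of at most $2^{\varepsilon\nu/2}$ $w$-CNF formulas on the same variables with $O(\nu)$ clauses each, in time $2^{\varepsilon\nu/2}\nu^{O(1)}$. It therefore suffices to decide one such formula $\varphi$ in time $2^{\beta\nu/k+o(\nu)}$.

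\emph{Construction.} Fix distinct nonzero $\alpha_1,\ldots,\alpha_{2k}\in\F$. There is one obstacle $\B_{j,x}$ for each position $j\in\{1,\ldots,2k\}$ and each $x\in\Sigma$. With $\kappa=T/(4k)$, all tolerances equal $\kappa/|\Sigma|$. Their sum is $2k\kappa=T/2$.

An episode consists of $J=\lfloor T/(2k)\rfloor$ rounds of $2k$ steps each, followed by safe idle steps. At the start of a round, the state contains a fresh uniform $\omega\in\K$. The first action is a pair $(Q,x_1)\in\mathcal Q\times\Sigma$, after which a fresh uniform $z\in\K$ is drawn. The remaining actions of the round are $x_2,\ldots,x_{2k}\in\Sigma$. The state reached by announcing $x_j$ belongs to $\B_{j,x_j}$ and to no other obstacle.

The round is \emph{successful} if there are vectors $c_0,\ldots,c_k$ such that
\begin{equation}\label{eqn_codeword}
h_z(x_j)=\sum_{l=0}^k\alpha_j^l\,c_l\qquad\text{for }j=1,\ldots,2k,
\end{equation}
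and the test accepts $(\omega,Q,z)$ with fingerprints $c_1,\ldots,c_k$. By polynomial interpolation, any $k+1$ of the equations~\eqref{eqn_codeword} determine the $c_l$. The agent earns reward $1$ at time $2kJ$ if all rounds were successful, and there are no other rewards. At time $0$ it may also quit and idle safely, so a risk-free policy exists.

The state stores the time, the current $\omega$, $Q$ and $z$, the latest announcement, the fingerprints announced in the current round, and a bit that records whether all completed rounds were successful. The instance therefore has size $n=|\Sigma|2^{o(\nu)}=2^{\nu/k+o(\nu)}$, and it can be written down in time $n^{3+o(1)}$.

\emph{Satisfiable formulas.} Let $u$ satisfy $\varphi$. The agent draws $u_0\in\Sigma$ uniformly, once. In every round it sends the message $Q$ given by Lemma~\ref{lemma_test}(i) and announces the same elements
\begin{equation}\label{eqn_shares}
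x_j=\sum_{l=0}^k\alpha_j^l\,u_l.
\end{equation}
By linearity, \eqref{eqn_codeword} holds with $c_l=h_z(u_l)$, so $V=1$. Each $x_j$ is uniform on $\Sigma$, so each obstacle is visited with probability $1/|\Sigma|$. This policy is a competitor, and the algorithm must return the value $1$.

\emph{Unsatisfiable formulas.} Fix any policy and any round. Call a pair $(j,x)$ \emph{old} if $x$ was announced in position $j$ in an earlier round. There are at most $J$ old pairs for each position, and they are determined before the round's $\omega$ is drawn.

Any $k+1$ old pairs with distinct positions determine a unique solution $(u_0,\ldots,u_k)$ of the corresponding equations~\eqref{eqn_shares}. Call $(u_1,\ldots,u_k)$ a \emph{candidate}. There are at most $\binom{2k}{k+1}J^{k+1}$ candidates, a number independent of $\nu$, and none of them satisfies $\varphi$. The message $Q$ is chosen before $z$ is drawn. Hence, by Lemma~\ref{lemma_test}(ii) and a union bound, the test accepts the fingerprints of some candidate with probability $o(1)$.

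Suppose that the round is successful and uses at least $k+1$ old pairs. Let $(u_0,\ldots,u_k)$ be determined by $k+1$ of them. Applying $h_z$ to~\eqref{eqn_shares} in these positions and comparing with~\eqref{eqn_codeword} gives $c_l=h_z(u_l)$ for all $l$. The test has then accepted a candidate.

Consequently, outside an event of probability $o(1)$, every successful round visits at least $k$ new obstacles. The first round visits $2k$. If $V=1$, it follows that
\[
\sum_{j,x}R_{j,x}=\mathbb{E}[\text{number of obstacles visited}]\geq(1-o(1))k(J+1).
\]
Since $k(J+1)>T/2$, some tolerance is violated when $\nu$ is large. The algorithm must therefore return a value below $1$.

Running the algorithm thus decides $\varphi$ in time $n^{\beta+o(1)}=2^{\beta\nu/k+o(\nu)}$.
\end{proof}

To interpret Theorem~\ref{thm_seth}, let $e_w$ be the infimum of the numbers $e$ such that $w$-CNF satisfiability can be decided in time $O(2^{e\nu})$. The Exponential Time Hypothesis (ETH) states that $e_3>0$. Its strong version (SETH) states that $\sup_we_w=1$~\cite{ip}.

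\begin{corollary}\label{cor_tradeoff}
Consider episodic tasks with disjoint obstacles and arbitrary policies.
\begin{enumerate}[(i)]
\item Under ETH, no polynomial-time algorithm has margin $o(T)$.
\item For every $k\geq4$ and all sufficiently large $T$, margin $T/(4k)$ is attainable in time $O(n^{k+c+1})$. Under SETH it is not attainable in time $O(n^{k-\varepsilon})$ for any $\varepsilon>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
An algorithm with margin $o(T)$ and running time $O(n^\beta)$, $\beta\geq3$, satisfies the hypothesis of Theorem~\ref{thm_seth} for every $k$ once $T$ is large. Hence $e_3\leq\beta/k$ for all $k$, which proves (i). For (ii), apply Theorem~\ref{thm_cache} with a cache of size $k+1$, noting that $\kappa_{k+1}\leq T/(4k)$ for large $T$. Conversely, Theorem~\ref{thm_seth} with $\beta=\max\{3,k-\varepsilon\}$ would give $\sup_we_w\leq\beta/k<1$.
\end{proof}

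Halving the margin therefore requires, roughly, squaring the running time. Unlike Theorem~\ref{thm_hard}, this lower bound uses a growing number of obstacles and tolerances that are inverse polynomial in $n$.

\begin{remark}\label{remark_overlap}
If obstacles may overlap, Theorem~\ref{thm_seth} still applies. For an upper bound, store the previous $k$ states, and charge a visit to $\B_i$ only if none of them lies in $\B_i$. The first visit is charged, and charged visits are at least $k+1$ steps apart. The proof of Theorem~\ref{thm_cache} then gives margin $\lceil T/(k+1)\rceil$ in time $n^{k+O(1)}$. The order $T/k$ is thus the same, but for overlapping obstacles we determine the constant only within a factor of four.
\end{remark}

\section{Conclusions}

The safety margins of the ergodic relaxation are, up to constants, a property of the safe learning problem itself. For memoryless policies, counting entries attains the optimal polynomial-time margins $\lceil T/2\rceil$ and $\gamma^{1-T}/(1-\gamma^2)$. A clock removes the exponential factor. With many disjoint obstacles, further memory improves only the coefficient of $T$, at the rate $1/(4k)$ for running time $n^{k+O(1)}$. The lower bounds are worst-case statements under standard complexity assumptions. They show that any substantially less conservative guarantee must rely on additional structure in the dynamics or the obstacles.

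\appendix

\subsection{Proof of Lemma~\ref{lemma_graph}}\label{app_graph}

A Label Cover instance consists of a simple bipartite graph, a label set for each side, and a map $\phi_{uu'}$ from left labels to right labels for each edge $uu'$. A labeling satisfies the edge if $\phi_{uu'}$ sends the label of $u$ to the label of $u'$. We use the following consequence of the PCP theorem~\cite{almss} and parallel repetition~\cite{raz}, applied to the regular instances of~\cite{feige}. For every $\sigma>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\sigma$ can. This holds when all left vertices have the same degree, and the degrees and label sets are bounded in terms of $\sigma$.

Let the instance have $p$ left vertices and $q\geq2$ left labels. Let $\Y$ consist of the pairs $(u,a)$ of a left vertex and a label, grouped by $u$. Join two distinct pairs $(u_1,a_1)$ and $(u_2,a_2)$ if $u_1=u_2$, or if $\phi_{u_1u'}(a_1)\neq\phi_{u_2u'}(a_2)$ for some common neighbor $u'$. This graph has at least one edge and degrees bounded in terms of $\sigma$, so $|\Ed|\leq Dp$ for a constant $D$.

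A labeling that satisfies all edges gives an independent set with one vertex in each group. Conversely, an independent set of size $j$ labels $j$ distinct left vertices, and these labels agree on every common neighbor. Giving each of their neighbors the induced label satisfies at least a fraction $j/p$ of the edges. In the No case, therefore, $j\leq\sigma p$.

\subsection{Proof of Lemma~\ref{lemma_fractional}}\label{app_fractional}

For $A\subseteq\Y$, let $\Ed(A)$ be the set of edges with both endpoints in $A$. Deleting one endpoint of each such edge leaves an independent set, so $|A|\leq\sigma p+|\Ed(A)|$. Apply this to $A=\{y:x_y>\zeta\}$ and integrate over $\zeta\in[0,1]$. The result is
\[
p\,\bar x\leq\sigma p+|\Ed|\,M(x).
\]
The claim follows from $|\Ed|\leq Dp$.

\subsection{Proof of Lemma~\ref{lemma_cache}}\label{app_cache}

Rename the obstacles $1,2,\ldots$ in the order of their first visits. This can be done online and uses only names in $\{1,\ldots,T\}$. Split the times $1,\ldots,T$ into $J=\lceil T/L\rceil$ consecutive blocks of length at most $L=\lceil T^{1/3}\rceil$. Let $f_j(i)$ be the number of visits to obstacle $i$ in block $j$, divided by $L$. Since the obstacles are disjoint, $\sum_if_j(i)\leq1$.

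At the start of block $j$, the rule holds a positive probability vector $\mu_j$ on the names, specified below. Define
\[
p_j(i)=\max\Big\{0,\ 1-\frac1{4k\mu_j(i)}\Big\}.
\]
The inequality $1-1/(4a)\leq a$ for $a>0$ gives $p_j(i)\leq k\mu_j(i)$, and so $\sum_ip_j(i)\leq k$. The polytope $\{p\in[0,1]^T:\sum_ip(i)\leq k\}$ has integral vertices. We can thus draw a set $Z_j$ of at most $k$ names that contains each $i$ with probability $p_j(i)$.

The rule starts the block with an empty cache. When an obstacle named in $Z_j$ is visited, it is cached until the end of the block. An obstacle in $Z_j$ is then missed at most once in the block. Hence the expected number of misses of $i$ in block $j$ is at most $1+Lg_j(i)$, where
\[
g_j(i)=f_j(i)(1-p_j(i))\in[0,1].
\]
Moreover, $\mu_j(i)(1-p_j(i))\leq1/(4k)$ for all $i$, so
\begin{equation}\label{eqn_average}
\sum_i\mu_j(i)g_j(i)\leq\frac1{4k}.
\end{equation}

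Choose $\mu_j(i)$ proportional to $\exp(\eta\sum_{j'<j}g_{j'}(i))$, with $\eta=\sqrt{8\ln(T)/J}$. These weights depend only on the trajectory before block $j$. For any sequence of gains in $[0,1]$, the regret bound for exponential weights~\cite[Theorem~2.2]{cbl} states that
\[
\max_i\sum_{j=1}^Jg_j(i)\leq\sum_{j=1}^J\sum_i\mu_j(i)g_j(i)+\sqrt{\tfrac J2\ln T}.
\]
By~\eqref{eqn_average}, the expected number of misses of each obstacle is at most
\[
J+\frac{LJ}{4k}+L\sqrt{\tfrac J2\ln T}.
\]
Since $LJ\leq T+L$, this is $T/(4k)+O(T^{2/3}\sqrt{\ln T})$.

\subsection{Proof of Lemma~\ref{lemma_test}}\label{app_test}

By repeating literals and clauses, we may assume that each clause has exactly $w$ literals and that the clauses fill a $d\times d$ array, with $d=\Theta(\sqrt\nu)$. Let $\K$ be the field of characteristic two with $d^2\leq|\K|<2d^2$, and fix distinct $\zeta_1,\ldots,\zeta_d\in\K$.

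Fix an assignment $u$. For $j\leq d$ and $l\leq w$, let $P_{j,l}\in\K[X]$ be the polynomial of degree less than $d$ such that $P_{j,l}(\zeta_i)$ is $1$ if the $l$-th literal of clause $(i,j)$ is false, and $0$ otherwise. For $\omega\in\K$ define
\[
G_\omega(X)=\sum_{j=1}^d\omega^{j}\prod_{l=1}^wP_{j,l}(X).
\]
Let $\mathcal Q$ be the set of polynomials of degree at most $wd$ that vanish at $\zeta_1,\ldots,\zeta_d$. Then $|\mathcal Q|\leq|\K|^{wd+1}=2^{O(\sqrt\nu\log\nu)}$. The test accepts if $Q(z)=G_\omega(z)$.

If $u$ satisfies $\varphi$, then $G_\omega\in\mathcal Q$, and $Q=G_\omega$ proves (i). Suppose instead that $u$ violates a clause in row $i$. Then $G_\omega(\zeta_i)$ is a nonzero polynomial in $\omega$ of degree at most $d$. So $G_\omega\notin\mathcal Q$, except with probability at most $d/|\K|$. When $G_\omega\notin\mathcal Q$, each $Q\in\mathcal Q$ agrees with it at no more than $wd$ points. The quantity in (ii) is therefore at most $(w+1)d/|\K|\leq(w+1)/d$.

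It remains to define the fingerprints. For fixed $z$, the test depends on $u$ only through the $wd$ elements $P_{j,l}(z)$. In a basis of $\K$ over $\F_2$, these consist of $O(\sqrt\nu\log\nu)$ bits. By Lagrange interpolation, each bit is an $\F_2$-affine function of $u$. The trace form of $\F$ over $\F_2$ is nondegenerate, so each bit equals a constant plus
\[
\sum_{l=1}^k\operatorname{Tr}\langle\psi_l,u_l\rangle
\]
for some $\psi_1,\ldots,\psi_k\in\Sigma$, where $\langle\cdot,\cdot\rangle$ is the standard bilinear form on $\F^\ell$. The constant and these vectors depend only on $\varphi$, $z$ and the bit, and they are found by linear algebra.

Let $h_z(x)$ list $\langle\psi,x\rangle$ for all the $O(\sqrt\nu\log\nu)$ vectors $\psi$ that arise in this way. This map is $\F$-linear, and the test computes $G_\omega(z)$ from $h_z(u_1),\ldots,h_z(u_k)$ by the formulas above. The same formulas define the test on arbitrary vectors in place of the fingerprints.

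\end{document}
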